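# An Information Criterion for Minimax Risk in Convex Models

Claude

*Autonomous unpublished manuscript*

***Abstract*— For a given prior and loss, the rate distortion function is the least Shannon information an experiment must carry to reach a given Bayes risk. Maximizing over priors gives a classical lower bound $\Phi_n$ on the risk from $n$ independent observations. We prove that this bound is nearly attained, for two large classes of losses, in convex models: those with a convex parameter set and a likelihood affine in the parameter. Risk means the largest Bayes risk, which is the minimax risk under the usual compactness conditions.**

**Suppose one observation has finite capacity $C$, and the loss is the regret for any family of affine payoffs with values in $[0,1]$. Then $2nJ$ observations give risk at most $(J+1)\Phi_n+1/n$, where $J=\lceil\log_2(1+n^3C)\rceil$. Examples show that the logarithmic increase in sample size, a growing factor in the risk, and convexity are each needed.**

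**For loss given by an arbitrary seminorm, the risk from $n$ observations is within a factor $n^{o(1)}$ of $\Phi_n$ when $C$ is finite. The factor is $O(\log^2n)$ when all densities are bounded by a multiple of one of them. It is $O(\log n)$, which is sharp, when the parameter set is centrally symmetric. For these models and losses, it follows that a likelihood carrying less information under every prior is conservative, up to the same factors.**

***Index Terms*— Comparison of experiments, likelihood selection, minimax risk, mutual information, rate distortion.**

## I. Introduction

Mutual information measures both what a decision requires and what an experiment supplies. Let a parameter $\Theta$ have prior $w$, and let $L(x,\theta)$ be the loss from action $x$. The smallest risk compatible with $k$ nats of information is the distortion rate function

$$l_w(k)=\inf\{EL(X,\Theta): I(\Theta;X)\le k\}.\tag{1.1}$$

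Yuan and Clarke [26] called the optimal conditional distribution the minimally informative likelihood (MIL). They proposed using it for inference, in the hope that a likelihood with less information would lead to conservative conclusions. This raises a basic question. Does the amount of Shannon information in a likelihood determine how well one can act on the data?

One direction is classical. Let $Y_1,Y_2,\ldots$ be independent draws from $P_\Theta$, and write $I(w)=I(\Theta;Y_1)$. A sample of size $n$ carries at most $nI(w)$ nats, so it cannot do better than the MIL with that much information. If $M_n$ is the supremum over priors of the Bayes risk from $n$ observations, then

$$M_n\ \ge\ \Phi_n:=\sup_w\, l_w\big(nI(w)\big).\tag{1.2}$$

This is the mutual information method, of which the usual local form of Fano's method is a special case (see [21], and also Kanaya and Nakagawa [13]).

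In communication, the analogue of (1.2) is attained because an encoder can spend the available information on what the loss rewards. A statistician has no encoder, and nearly all the information in a sample may concern features of $\theta$ that the loss ignores.

Accordingly, the known matching upper bounds need special structure.

- The entropy theory of Le Cam [15], Birgé [4], and Yang and Barron [25] treats losses tied to the Hellinger or Kullback–Leibler geometry of the model. Recent sharp results for mixtures [7], [11] are also of this kind.
- Donoho and Liu [8] showed that two-point bounds give the rate for a single real linear functional on a convex model. Polyanskiy and Wu [20] explained this by duality.
- Juditsky and Nemirovski [12] obtained near-optimal vector estimates in Gaussian noise for structured families of convex sets and norms.
- Hafez-Kolahi *et al.* [9] showed that rate distortion bounds have the right order in some parametric Bayesian problems.
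- For general learning problems, Shalev-Shwartz *et al.* [23] characterized learnability by the existence of a stable algorithm. Ben-David *et al.* [2] ruled out a characterization by a dimension of VC type on arbitrary domains.

Informally, our main result is that convexity of the model takes the place of the encoder. In a convex model of finite capacity, (1.2) is attained up to logarithmic factors, in risk and in sample size, for the regret of every bounded affine decision problem. No relation between the loss and the likelihood is assumed, and dimension enters only through the logarithm of the capacity. Our second result extends the Donoho–Liu principle from real functionals to arbitrary seminorms, with the factors and conditions given in the abstract. To our knowledge, neither was previously known. Together they turn an information comparison of two likelihoods into a comparison of their risks.

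Section II gives the setting and the lemma in which convexity is used. Section III proves the upper bounds and the comparison of likelihoods. Section IV gives three examples that limit possible improvements. Section V discusses the implications for likelihood selection.

## II. The Rate Distortion Bound in Convex Models

The parameter set $K$ lies in a real vector space $V$. The distributions $P_\theta$ have densities $p_\theta$ with respect to a $\sigma$-finite measure. The model is *convex* if $K$ is convex and

$$P_{t\theta+(1-t)\theta'}=tP_\theta+(1-t)P_{\theta'},\qquad 0\le t\le1 .$$

Examples are convex classes of densities, mixtures with unknown mixing distribution, and any such class observed through a known channel.

All priors have finite support. Auxiliary random variables, including $X$ in (1.1) and the outputs of decision rules, take finitely many values. For such priors, this restriction does not change the Bayes risk. Logarithms are natural unless a base is shown, and $\Phi_m$ is defined by (1.2) for every real $m>0$. The *capacity* is $C=\sup_wI(w)$, the quantity behind Bernardo's reference priors [3].

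We consider two kinds of loss.

*Regret loss.* The action set is arbitrary, each payoff $u(x,\cdot):K\to[0,1]$ is affine, and

$$L(x,\theta)=\psi(\theta)-u(x,\theta),\qquad \psi(\theta)=\sup_xu(x,\theta).$$

This includes the excess risk in any learning problem with bounded loss, when the learner chooses from the class it competes with. After rescaling, it also includes squared error for a bounded affine map $g$ into a Hilbert space: take the payoffs $2\langle x,g(\theta)\rangle-|x|^2$, $x\in g(K)$.

*Norm loss.* The action set is $V$, and $L(x,\theta)=\|x-\theta\|$ for a seminorm on $V$.

We use the minimax theorem only to interpret $M_n$. For a dominated model, a compact metric action space and a loss continuous in the action, it says that $M_n$ equals the minimax risk over randomized rules [24]. In particular, this holds for finite action sets.

**Proposition 2.1:** For every model, loss and integer $n\ge1$, we have $\Phi_n\le M_n$.

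*Proof:* If $X$ is computed from $Y^n$, then $I(\Theta;X)\le I(\Theta;Y^n)\le nI(w)$. Hence $EL(X,\Theta)\ge l_w(nI(w))$. □

In a convex model, a conditional mean of the parameter is again a parameter. Its MIL can therefore be used to compress the conditioning variable.

**Lemma 2.2:** Let the model be convex. Let $U$ be independent of the data given $\Theta$, and put $A=E[\Theta\mid U]$. For any $m,\eta>0$, there is an action $X$, generated from $A$ with independent randomness, such that

$$I(\Theta;X)\le m\,I(U;Y_1),\qquad EL(X,A)\le\Phi_m+\eta .$$

*Proof:* The law $\pi$ of $A$ is a prior on $K$. The law of $Y_1$ given $U$ is $P_A$, so

$$I(\pi)=ED(P_A\|P_{EA})=I(U;Y_1).$$

Take a conditional distribution that comes within $\eta$ of $l_\pi(mI(\pi))$, and use $I(\Theta;X)\le I(A;X)$. □

Below we suppress such slack terms $\eta$. Each argument uses finitely many of them, and they are sent to zero at its end.

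## III. Nearly Attaining the Bound

We begin with regret.

**Theorem 3.1:** Consider a convex model with capacity at most $C<\infty$ and a regret loss. For all integers $n,r\ge1$ and $J\ge0$,

$$M_{Jr}\le (J+1)\Phi_n+\sqrt{\frac{nC}{2}\Big(\frac nr\Big)^{J}}.\tag{3.1}$$

In particular, with $J=\lceil\log_2(1+n^3C)\rceil$,

$$\Phi_n\le M_n\qquad\text{and}\qquad M_{2nJ}\le(J+1)\Phi_n+\frac1n.\tag{3.2}$$

*Remark:* If an observation consists of $d$ bits, then $C\le d\log2$, so $J=O(\log(2nd))$ even when $K$ contains all distributions. For a fixed problem with $\Phi_n=O(n^{-\alpha})$, taking $J=\lceil(2\alpha+1)\log_2N\rceil$, $n=\lfloor N/(2J)\rfloor$ and $r=2n$ gives $M_N=O(N^{-\alpha}\log^{1+\alpha}N)$. Thus (1.2) gives the correct polynomial exponent.

The proof starts from an oracle that reveals $\Theta$ and removes its help in stages. A hint of $k$ nats can share only $k/r$ nats with a typical one of the next $r$ observations, given the earlier ones. Lemma 2.2 then replaces it by a hint of $nk/r$ nats, at a cost of $\Phi_n$.

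*Proof:* Put $v_t(w)=E\psi(E[\Theta\mid Y^t])$. Since payoffs are affine, the Bayes risk from $t$ observations is $E\psi(\Theta)-v_t(w)$. Since $\psi$ is convex, $v_t(w)$ is nondecreasing in $t$. Also,

$$E\,v_t\big(w(\cdot\mid Y^s)\big)=v_{s+t}(w).$$

Let $\kappa=n/r$. We show by induction on $j$ that

$$E\psi(E[\Theta\mid U])\le v_{jr}(w)+j\Phi_n+\sqrt{\kappa^jI(U;\Theta)/2}\tag{3.3}$$

for every prior $w$ and every $U$ that is independent of the data given $\Theta$.

*Step 1: The case $j=0$.* Let $x(U)$ be any action. By Pinsker's inequality, replacing $\Theta$ by an independent copy changes $Eu(x(U),\Theta)$ by at most $\sqrt{I(U;\Theta)/2}$. After the replacement, the expected payoff is $Eu(x(U),E\Theta)\le\psi(E\Theta)=v_0(w)$. Taking the supremum over $x(\cdot)$ gives (3.3).

*Step 2: Compression.* Assume (3.3) for $j$. Take $A$ and $X$ from Lemma 2.2 with $m=n$. Then

$$E\psi(A)-\Phi_n\le Eu(X,A)=Eu(X,\Theta)\le E\psi(E[\Theta\mid X]).$$

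The equality holds because $E[\Theta\mid U,X]=A$ and $u(X,\cdot)$ is affine. Applying (3.3) to $X$ in place of $U$ gives

$$E\psi(E[\Theta\mid U])\le v_{jr}(w)+(j+1)\Phi_n+\sqrt{\kappa^jn\,I(U;Y_1)/2}.\tag{3.4}$$

*Step 3: Observation.* Inequality (3.4) holds for every joint law of $(\Theta,U)$. Apply it to the conditional law given $Y^s$, where $0\le s<r$, and integrate over $Y^s$. By Jensen's inequality for $\psi$ and for the square root,

$$\begin{aligned}E\psi(E[\Theta\mid U])&\le E\psi(E[\Theta\mid U,Y^s])\\&\le v_{(j+1)r}(w)+(j+1)\Phi_n+\sqrt{\kappa^jn\,I(U;Y_{s+1}\mid Y^s)/2}.\end{aligned}$$

The chain rule gives

$$\sum_{s<r}I(U;Y_{s+1}\mid Y^s)=I(U;Y^r)\le I(U;\Theta).$$

So some $s$ has $I(U;Y_{s+1}\mid Y^s)\le I(U;\Theta)/r$. This proves (3.3) for $j+1$.

Finally, (3.4) with $j=J$ and $U=\Theta$ gives (3.1). Taking $r=2n$ gives (3.2). □

Norm losses are not regrets in general, and they need a further argument. Write $T_n=E[\Theta\mid Y^n]$ for the posterior mean.

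**Theorem 3.2:** Consider a convex model and a norm loss. For every integer $n\ge1$ and every prior,

$$E\|\Theta-T_n\|\le\Lambda_n\Phi_n,\qquad\text{and hence}\qquad\Phi_n\le M_n\le\Lambda_n\Phi_n,$$

in each of the following cases.

i) There are $\theta^*\in K$ and $b\ge1$ with $P_\theta\le bP_{\theta^*}$ for all $\theta$, and $\Lambda_n=512\,\beta\log_2^2(2n)$, where $\beta=1+\frac12\log(b+1)$.

ii) $K$ is centrally symmetric, and $\Lambda_n=192\log_2(2n)$.

iii) $C<\infty$, and $\Lambda_n=50\,J4^J$, where $J=\big\lceil\sqrt{\log_2(2+n^3C)}\,\big\rceil$.

*Remark:* Since $T_n\in K$, the same bounds hold for the minimax risk when $K$ is totally bounded for the seminorm. To see this, apply the minimax theorem with a finite net of $K$ as the action set.

We may assume $\Phi_n<\infty$. Put $H^2(P,Q)=\int(\sqrt p-\sqrt q)^2$, and write $H^2(\theta,\theta')$ for $H^2(P_\theta,P_{\theta'})$. Recall that $H$ is a metric on distributions, and that $H^2$ is jointly convex and at most $\min\{2,D(P\|Q)\}$.

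**Lemma 3.3:** For a convex model, a norm loss and $0<m\le n$,

$$\Phi_m\le\frac nm\Phi_n,\qquad \|\theta-\theta'\|\le4\Phi_m\big(1+8mH^2(\theta,\theta')\big)\quad(\theta,\theta'\in K).\tag{3.5}$$

*Proof:* Shrink a prior $w$ toward a point of $K$ by the factor $\tau=m/n$. Mutual information is convex in the channel, so the new prior has information at most $\tau I(w)$. It can therefore be described at rate $mI(w)$ with distortion $\Phi_n$. Undoing the shrinkage gives the first inequality.

For the second, the uniform prior on $\{\theta,\theta'\}$ has information at most

$$\tfrac12\int\frac{(p_\theta-p_{\theta'})^2}{p_\theta+p_{\theta'}}\le H^2(\theta,\theta').$$

Suppose first that $8mH^2(\theta,\theta')\le1$. If $I(\Theta;X)\le1/8$, Pinsker's inequality puts the two conditional laws of $X$ within total variation distance $1/2$. The triangle inequality then gives $E\|X-\Theta\|\ge\|\theta-\theta'\|/4$. Hence $\|\theta-\theta'\|\le4\Phi_m$.

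Otherwise, apply this to $\theta$ and $\theta+\tau(\theta'-\theta)$ with $\tau=1/(8mH^2(\theta,\theta'))$, using the convexity of $H^2$. □

For the next lemma, draw $\Theta'$ from the posterior given $Y^N$, independently of $\Theta$ given $Y^N$. Put $Z=(\Theta,\Theta',Y^N)$. Now allow $U$ to have any joint distribution with $Z$, and define

$$A_s=E[\Theta\mid U,Y^s],\qquad B_s=E[\Theta'\mid U,Y^s],\qquad G(U)=E\|A_0-B_0\|.$$

For $U=(\Theta,\Theta')$, Jensen's inequality gives $G(U)\ge E\|\Theta-T_N\|$.

**Lemma 3.4:** In a convex model, each of

$$\sum_{s<N}EH^2(A_s,T_s),\qquad\sum_{s<N}EH^2(B_s,T_s),\qquad N\,EH^2(A_0,B_0)$$

is at most $4I(U;Z)$.

*Proof:* Let $Q_s$ be the law of $Y_{s+1}$ given $(U,Y^s)$. The law of $Y_{s+1}$ is $P_\Theta$ given $(\Theta,Y^s)$, and it is $P_{T_s}$ given $Y^s$. By joint convexity of relative entropy,

$$ED(Q_s\|P_{A_s})\le I(U;Y_{s+1}\mid\Theta,Y^s),$$

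while

$$ED(Q_s\|P_{T_s})=I(U;Y_{s+1}\mid Y^s).$$

By the chain rule, each right side sums over $s$ to at most $I(U;Z)$. The first bound follows from

$$H^2(A_s,T_s)\le2D(Q_s\|P_{A_s})+2D(Q_s\|P_{T_s}).$$

The second follows in the same way, because $(\Theta',Y^N)$ has the law of $(\Theta,Y^N)$.

For the third, let $Q'_s$ be the law of $Y_{s+1}$ given $U$. The observations are independent given $\Theta$, so

$$ED(Q'_s\|P_{A_0})\le I(U;Y_{s+1}\mid\Theta)\le I(U;Y_{s+1}\mid\Theta,Y^s).$$

The same holds with $B_0$ and $\Theta'$. Sum over $s$ and use the triangle inequality as before. □

*Proof of Theorem 3.2:* We use two facts in both i) and ii). First, Lemmas 3.3 and 3.4 give

$$G(U)\le\Phi_m\big(4+8I(U;Z)\big)\qquad\text{whenever }16m\le N.\tag{3.6}$$

Second, suppose $W$ is generated from $U$ with independent randomness, and $\xi\in V$ is a function of $W$. Then $E[A_0-B_0\mid W]=E[\Theta-\Theta'\mid W]$. The triangle and Jensen inequalities give

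$$G(U)\le G(W)+2E\|A_0-B_0-\xi\|.\tag{3.7}$$

i) Put $J=\lfloor\log_2n\rfloor$, $r=\lfloor n/(J+1)\rfloor\ge1$ and $m=r/(16\beta)$. We show by induction that, for all $N\ge(j+1)r$, all priors and all $U$,

$$G(U)\le\Phi_m\big(8j+4+8\cdot2^{-j}I(U;Z)\big).\tag{3.8}$$

The case $j=0$ is (3.6). Assume (3.8) for $j$.

We use the inequality $D(P\|Q)\le(2+\log c)H^2(P,Q)$, valid when $P\le cQ$ (Birgé and Massart [5, Lemma 5]). The density at $(A_0+\theta^*)/2$ is at most $b+1$ times the density at the nonrandom point $(T_0+\theta^*)/2$. The squared Hellinger distance between them is at most $H^2(A_0,T_0)/2$. So the law of $(A_0+\theta^*)/2$, regarded as a prior, has information at most $\beta EH^2(A_0,T_0)$.

By the definition of $\Phi_m$ and rescaling, we can generate $X$ from $U$ so that

$$I(X;U)\le\tfrac r{16}EH^2(A_0,T_0),\qquad E\|A_0-X\|\le2\Phi_m.$$

Generate $X'$ for $B_0$ in the same way, independently given $U$. Put $W=(X,X')$, so that $I(W;Z)\le I(X;U)+I(X';U)$. Use (3.7) with $\xi=X-X'$, and (3.8) for $W$. This gives

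$$G(U)\le\Phi_m\Big(8j+12+2^{-j-1}r\,E\big[H^2(A_0,T_0)+H^2(B_0,T_0)\big]\Big).\tag{3.9}$$

Now let $N\ge(j+2)r$ and $s<r$. Given $Y^s$, the variables $\Theta,\Theta',Y_{s+1},\ldots,Y_N$ have the same structure as $Z$, with prior $w(\cdot\mid Y^s)$ and $N-s$ observations. Apply (3.9) conditionally, integrate, and average over $s<r$.

On the left, $E\|A_s-B_s\|\ge G(U)$ by Jensen's inequality. On the right, Lemma 3.4 bounds the averaged expectation by $8I(U;Z)/r$. This proves (3.8) for $j+1$.

Finally, use (3.9) with $N=n$, $j=J$ and $U=(\Theta,\Theta')$. Since $H^2\le2$ and $r<2^{J+1}$, the risk is at most $(8J+16)\Phi_m\le16(J+1)\Phi_m$. By (3.5), $\Phi_m\le32\beta(J+1)\Phi_n$. This proves i).

ii) Let $\theta^*$ be the center of $K$. Then $p_\theta\le2p_{\theta^*}$ for all $\theta$, and $\Delta=\theta^*+(A_0-B_0)/2$ lies in $K$. Moreover,

$$D(P_\Delta\|P_{\theta^*})\le\int\frac{(p_{A_0}-p_{B_0})^2}{4p_{\theta^*}}\le2H^2(A_0,B_0).$$

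Take $N=n$ and $m=n/16$, and apply the definition of $\Phi_m$ to the law of $\Delta$. By (3.7) and Lemma 3.4, we obtain $W$ with $G(U)\le G(W)+4\Phi_m$ and

$$I(W;Z)\le2mEH^2(A_0,B_0)\le\min\{n/4,\ I(U;Z)/2\}.$$

Start from $U=(\Theta,\Theta')$ and perform this step $J+1$ times, where $J=\lfloor\log_2n\rfloor$. The remaining information is at most $1/2$. By (3.6) and (3.5), the risk is at most

$$(4J+12)\Phi_m\le192(J+1)\Phi_n .$$

iii) By (3.5), $K$ has diameter $\Gamma\le68n\Phi_n$. This settles the case $n<J$. Otherwise put $r=\lfloor n/J\rfloor$, $\kappa=2^{-J}$ and $m=\kappa r$.

Let $X\in V$ be independent of the data given $\Theta$, and put $e=E\|\Theta-X\|$. We claim that, for all priors, all such $X$ and all $N\ge jr$,

$$E\|\Theta-T_N\|\le2^{j+2}(e+\Phi_m)+\Gamma\sqrt{2\kappa^jI(X;\Theta)}.\tag{3.10}$$

With $A=E[\Theta\mid X]$, we have $E\|\Theta-A\|\le2e$. Pinsker's inequality gives $E\|A-E\Theta\|\le\Gamma\sqrt{I(X;\Theta)/2}$. Since $E\|\Theta-T_N\|\le2E\|\Theta-E\Theta\|$, the claim holds for $j=0$.

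Assume it for $j$. Lemma 2.2 with $U=X$ gives an approximation to $\Theta$ with error at most $2e+\Phi_m$ and information at most $mI(X;Y_1)$. Hence

$$E\|\Theta-T_N\|\le2^{j+3}(e+\Phi_m)+\Gamma\sqrt{2\kappa^jm\,I(X;Y_1)}.\tag{3.11}$$

Conditioning on $Y^s$, exactly as in Step 3 of Theorem 3.1, gives (3.10) for $j+1$.

Now take $j=J$, $N=n$ and $X=\Theta$ in (3.11). By (3.5), $\Phi_m\le2J2^J\Phi_n$. Also $\kappa^JmC\le n^{-2}$. So the risk is at most $(16J4^J+97)\Phi_n\le50J4^J\Phi_n$. □

We can now compare likelihoods. Superscripts indicate the likelihood in use.

**Corollary 3.5:** Let $P$ and $Q$ be convex models on the same set $K$. Suppose $I^Q(w)\le aI^P(w)$ for every prior, where $a\ge1$ is an integer.

i) If $C^P<\infty$, then for every regret loss, with $J=\lceil\log_2(1+a^3n^3C^P)\rceil$,

$$M^P_{2anJ}\le(J+1)M^Q_n+\frac1{an}.$$

ii) If $P$ satisfies one of the conditions of Theorem 3.2, then $M_n^P\le a\Lambda_nM_n^Q$ for every norm loss.

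*Proof:* Since $l_w$ is nonincreasing, $\Phi^P_{an}\le\Phi^Q_n\le M_n^Q$. Apply (3.2) for i), and Theorem 3.2 with (3.5) for ii). □

## IV. Three Limits on Possible Improvements

The next theorem concerns, in order, the factor in the risk, the factor in the sample size, and convexity.

**Theorem 4.1:**

i) Let $n\ge4$ and $q\ge1$ be integers, and put $J=\lfloor\log(qn)/\log(4q)\rfloor$. There are a centrally symmetric convex model with $C\le\log2$, a regret loss and a norm loss such that, for both losses, $\Phi_n\le5/J$ and $M_{qn}\ge1/4$.

ii) Let $n\ge32$ be a multiple of $16$, and let $\nu\ge n^6$ be prime. There are a convex model with $C\le\nu\log\nu$ and a regret loss such that $\Phi_n\le4/\sqrt n$, but $M_N\ge1/4$ for all $N\le(n/64)\log\nu$.

iii) For every $d$, there are a nonconvex model with $C\le\log2$ and a two-action regret loss such that $\Phi_n\le e^{1-n/4}$ for all $n$, but $M_N\ge1/4$ for all $N\le\sqrt d$.

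*Remark:* Part i) with $q=1$ shows that Theorem 3.2 ii) has the right order. It also shows that, for $r=qn$ with $\log n\le q\le n$, the coefficient of order $\log n/\log q$ given by (3.1) cannot be improved. Part ii) with $\nu\le2n^6$ shows that the sample size $2nJ$ in (3.2) cannot be replaced by $o(nJ)$. Letting $\nu\to\infty$ shows that some dependence on capacity is needed.

*Proof:*

i) Put $N=qn$ and $\rho=4q$. Take blocks of coordinates of sizes $d_j=\rho^j$, $1\le j\le J$. Their total size $d$ is at most $2N$. Let $K=[-1,1]^d$. An observation equals $(i,s)$, $s=\pm1$, with probability $(1+s\theta_i)/(4N)$, and is blank otherwise.

For $i$ in block $j$, put $c_i=1/(Jd_j)$. Define

$$\|\theta\|=\sum_ic_i|\theta_i|,\qquad u(x,\theta)=\sum_ic_i\frac{1+x_i\theta_i}2,\quad x\in\{\pm1\}^d .$$

Under the uniform prior on $\{\pm1\}^d$, each coordinate is unobserved after $N$ draws with probability at least $1/2$. Hence $M_N\ge1/4$ for both losses.

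The regret of the sign vector of an estimate is at most its norm error, so it suffices to bound $\Phi_n$ for the norm. Given a prior, put $\sigma^2=\sum_i\operatorname{Var}\Theta_i$. Pinsker's inequality gives $I(w)\ge\sigma^2/(4N)$. So at least $\sigma^2/\rho$ nats are available.

Let $t$ be the largest index with $d_t\le\sigma^2/\rho$, or $t=0$ if there is none. For $j\le t$, quantize each coordinate of block $j$ with $t-j$ bits, giving error at most $2^{j-t}$. When $t\ge1$, this uses at most $d_t\sum_{i\ge0}i4^{-i}\le d_t$ bits. These blocks contribute at most $2/J$ to the distortion.

For $j>t$, report the prior mean. The average error in block $j$ is then at most $\min\{1,\sigma/\sqrt{d_j}\}$. If $t<J$, we have $\rho^{t+2}>\sigma^2$, so these blocks contribute at most $3/J$.

ii) Put $m=n/16$ and $\Delta=\lfloor\nu^{1/3}\rfloor$. Let $\mathcal C$ be the polynomials over $\mathbb F_\nu$ of degree less than $\nu-\Delta$. Let $S$ contain each point of $\mathbb F_\nu$ independently with probability $1/m$, and let $P_f$ be the law of $(S,f|_S)$.

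Take $K$ to be all distributions on $\mathcal C$, with $P_\theta=\sum_f\theta(f)P_f$. Then $C\le\log|\mathcal C|\le\nu\log\nu$. One may name a polynomial $f$, with payoff $\theta(f)$, or abstain, with payoff $1/2$. An observation from $P_f$ agrees with a given $g\ne f$ with probability at most

$$\gamma=(1-1/m)^\Delta\le e^{-16n}.$$

*Step 1: The risk.* Use the uniform prior on the vertices of $K$. After $N\le(m/4)\log\nu$ draws, the number of unseen points is binomial with mean at least $\nu e^{-2N/m}\ge\sqrt\nu$. By Chebyshev's inequality, it exceeds $\Delta$ with probability at least $1/2$. In that event, the posterior is uniform on at least $\nu$ polynomials, so the posterior regret is at least $1/2$. Thus $M_N\ge1/4$.

*Step 2: Naming an unexpected polynomial is cheap.* Fix any prior, and put $\bar\theta=E\Theta$ and $\mathcal F=\{f:\bar\theta(f)\ge1/20\}$. Let $\mathcal E$ be the event that $\Theta(F)>1/2$ for some, necessarily unique, $F\notin\mathcal F$. Let $p$ be its probability. Let $W=F$ on $\mathcal E$, and let $W$ be blank otherwise.

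On $\mathcal E$, a draw from $P_{\bar\theta}$ agrees with $F$ with probability at most $1/20+\gamma\le1/16$. Therefore $D(P_F\|P_{\bar\theta})\ge4\log2$. Since $P_\Theta$ is an equal mixture of $P_F$ and another distribution,

$$D(P_\Theta\|P_{\bar\theta})\ge\tfrac12D(P_F\|P_{\bar\theta})-\log2\ge\tfrac14D(P_F\|P_{\bar\theta}).$$

In particular, $I(w)\ge p\log2$.

Write $\mathsf H$ for entropy. Shearer's inequality [6] says that a random set containing each coordinate with probability $1/m$ retains at least a fraction $1/m$ of the entropy. Hence

$$E[D(P_F\|P_{\bar\theta})\mid\mathcal E]\ge\mathsf H(F|_S\mid S,\mathcal E)\ge\mathsf H(F\mid\mathcal E)/m,$$

and so $p\,\mathsf H(F\mid\mathcal E)\le4mI(w)$. If $p\ge1/n$, it follows that

$$\mathsf H(W)\le p\log(en)+p\,\mathsf H(F\mid\mathcal E)\le\big(\log_2(en)+4m\big)I(w)\le\tfrac n2I(w).$$

If $p<1/n$, we leave $W$ blank always, which adds at most $1/n$ to the regret.

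*Step 3: The test channel.* Reveal $W$ and $n/2$ draws from $P_\Theta$. This uses at most $nI(w)$ nats. If $W$ is not blank, name it, which is optimal.

Off $\mathcal E$, an optimal action is to abstain or to name a member of $\mathcal F$. Estimate $\Theta(f)$, $f\in\mathcal F$, by the fraction of draws that agree with $f$ and with no other member of $\mathcal F$. These events are disjoint, and their probabilities are within $20\gamma$ of $\Theta(f)$. The variances of the fractions sum to at most $2/n$, so the expected largest error is at most $\sqrt{2/n}+20\gamma$. Acting on these estimates gives total regret at most

$$2\sqrt{2/n}+40\gamma+1/n\le4/\sqrt n .$$

iii) We use the standard uniformity testing problem. Let $K=\{0\}\cup\{\pm1\}^d$ and $P_\theta(i,s)=(1+s\theta_i)/(2d)$. The payoff is one for correctly deciding whether $\theta=0$, and zero otherwise. It is affine once the indicator of $\theta\ne0$ is appended as a coordinate.

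Put mass $1/2$ at $0$ and spread the rest uniformly. Until an index $i$ repeats, the two hypotheses are equally likely. So $M_N\ge\frac12(1-N^2/(2d))$.

For any prior, let $p\le1/2$ be the probability of the less likely hypothesis. Since $\operatorname{Var}\Theta_i\ge\operatorname{Var}|\Theta_i|=p(1-p)$, Pinsker's inequality gives $I(w)\ge p/4$. If $p\ge e^{1-n/4}$, the correct answer has entropy at most $p\log(e/p)\le nI(w)$ and can be sent exactly. Otherwise, a constant guess has risk $p<e^{1-n/4}$. □

## V. Discussion

The MIL records the information needed to reach a given risk. For a convex model of finite capacity and a regret loss, Theorem 3.1 says that meeting this requirement under every prior is also sufficient, up to logarithms. Convexity helps because a prior whose information is mostly irrelevant to the decision can be averaged over the irrelevant part without leaving the model.

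Several ingredients of the proofs have earlier sources. Using the chain rule to find a typical sample size is familiar from Yang and Barron [25]. Learning a rate distortion compression of the parameter is the idea behind the satisficing analysis of Russo and Van Roy [22]. Mutual information was used at several scales by Asadi, Abbe and Verdú [1]. What is new here is the repeated compression of a conditional mean, treated as a fresh prior in the same model.

Corollary 3.5 gives one form of the conservatism that Yuan and Clarke [26] hoped for. If a working likelihood carries less information than the true one under every prior, and both are convex models satisfying the stated conditions, then the risk computed from the working likelihood is nearly attainable under the true one. This is a statement about attainable risk. The rule that attains it may depend on the true likelihood.

The ordering in the corollary, with $a=1$, is Lindley's [16]. On a finite sample space with positive probabilities, the Hessian of $-\mathsf H(P_\theta)$ in a convex model is the Fisher information matrix, and $I(w)$ is the Jensen gap of this function. So the ordering holds whenever the Fisher information of $Q$ is everywhere at most that of $P$ (compare [17]). This gives a finite-sample meaning to choosing a likelihood of small Fisher information, the idea behind Huber's proposal [10].

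When $K$ consists of all input distributions of a channel, the ordering is the "less noisy" relation of Körner and Marton [14]. For example, erasing a bit with probability $4\delta(1-\delta)$ is less noisy than flipping it with probability $\delta\le1/2$ [18], and the relation is preserved under products [19]. Hence every bounded regret problem on distributions over $\{0,1\}^d$ that can be solved from flipped data can also be solved from data erased at that rate, with factors $O(\log(2nd))$ in risk and sample size and an added risk of $1/n$. Direct simulation of flips from erasures works only up to erasure probability $2\delta$.

Our results do not cover unbounded regrets, learners that act outside their comparison class, or adaptively chosen experiments. They concern the worst prior rather than a given one, and they do not provide efficient algorithms. For norm losses, we do not know whether the single logarithm of Theorem 3.2 ii) suffices without symmetry.

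## References

[1] A. R. Asadi, E. Abbe, and S. Verdú, "Chaining mutual information and tightening generalization bounds," in *Proc. NeurIPS*, 2018.

[2] S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, and A. Yehudayoff, "Learnability can be undecidable," *Nature Mach. Intell.*, vol. 1, pp. 44–48, 2019.

[3] J. M. Bernardo, "Reference posterior distributions for Bayesian inference," *J. Roy. Statist. Soc., Ser. B*, vol. 41, pp. 113–147, 1979.

[4] L. Birgé, "Approximation dans les espaces métriques et théorie de l'estimation," *Z. Wahrsch. Verw. Gebiete*, vol. 65, pp. 181–237, 1983.

[5] L. Birgé and P. Massart, "Minimum contrast estimators on sieves: Exponential bounds and rates of convergence," *Bernoulli*, vol. 4, pp. 329–375, 1998.

[6] F. R. K. Chung, R. L. Graham, P. Frankl, and J. B. Shearer, "Some intersection theorems for ordered sets and graphs," *J. Combin. Theory, Ser. A*, vol. 43, pp. 23–37, 1986.

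[7] S. Compton, G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy, "Ratio covers of convex sets and optimal mixture density estimation," arXiv:2602.16142, 2026.

[8] D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, II," *Ann. Statist.*, vol. 19, pp. 633–667, 1991.

[9] H. Hafez-Kolahi, B. Moniri, S. Kasaei, and M. Soleymani Baghshah, "Rate-distortion analysis of minimum excess risk in Bayesian learning," in *Proc. ICML*, 2021.

[10] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 35, pp. 73–101, 1964.

[11] Z. Jia, Y. Polyanskiy, and Y. Wu, "Entropic characterization of optimal rates for learning Gaussian mixtures," in *Proc. COLT*, 2023.

[12] A. Juditsky and A. Nemirovski, *Statistical Inference via Convex Optimization*. Princeton, NJ: Princeton Univ. Press, 2020.

[13] F. Kanaya and K. Nakagawa, "On the practical implication of mutual information for statistical decision making," *IEEE Trans. Inform. Theory*, vol. 37, pp. 1151–1156, 1991.

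[14] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*. Amsterdam: North-Holland, 1977, pp. 411–423.

[15] L. Le Cam, "Convergence of estimates under dimensionality restrictions," *Ann. Statist.*, vol. 1, pp. 38–53, 1973.

[16] D. V. Lindley, "On a measure of the information provided by an experiment," *Ann. Math. Statist.*, vol. 27, pp. 986–1005, 1956.

[17] A. Makur and Y. Polyanskiy, "Comparison of channels: Criteria for domination by a symmetric channel," *IEEE Trans. Inform. Theory*, vol. 64, pp. 5704–5725, 2018.

[18] C. Nair, "Capacity regions of two new classes of two-receiver broadcast channels," *IEEE Trans. Inform. Theory*, vol. 56, pp. 4207–4214, 2010.

[19] Y. Polyanskiy and Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," in *Convexity and Concentration*. New York: Springer, 2017, pp. 211–249.

[20] ———, "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616, 2019.

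[21] ———, *Information Theory: From Coding to Learning*. Cambridge, U.K.: Cambridge Univ. Press, 2025.

[22] D. Russo and B. Van Roy, "Satisficing in time-sensitive bandit learning," *Math. Oper. Res.*, vol. 47, pp. 2815–2839, 2022.

[23] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, "Learnability, stability and uniform convergence," *J. Mach. Learn. Res.*, vol. 11, pp. 2635–2670, 2010.

[24] H. Strasser, *Mathematical Theory of Statistics*. Berlin: de Gruyter, 1985.

[25] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, vol. 27, pp. 1564–1599, 1999.

[26] A. Yuan and B. Clarke, "An information criterion for likelihood selection," *IEEE Trans. Inform. Theory*, vol. 45, pp. 562–571, 1999.
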